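# Factors, loadings, or neither: one short proof of the covariance and precision matrix rates under corrected assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Lu and Xiu (2019) state convergence rates for three factor-based estimators of a large covariance matrix and its inverse from noisy, asynchronous prices. We derive these rates from two short lemmas, with no eigenvector perturbation theory and no Woodbury expansion. Two counterexamples show that the published hypotheses are insufficient, so we add a condition on the refresh times and the noise. With $d$ assets and $n$ refresh times, it holds if the refresh durations are regular and the noise innovations are either sub-Gaussian, or have $2\varsigma>4$ moments with $d=O((n/\log^3n)^{\varsigma-1})$. We also make explicit the eigenvalue, threshold and sparsity conditions that the rates require. The accompanying statements on loadings and factors are proved in corrected form.

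## 1. Introduction

A factor model splits a covariance matrix into a low-rank part and a sparse part. Dai, Lu and Xiu (2019), henceforth DLX, estimate the first part from pre-averaged returns by time-series regression (TSR), cross-sectional regression (CSR) or principal component analysis (PCA), and they threshold the second. Their main result is a set of rates under the entrywise norm, under a weighted quadratic norm, and for the inverse under the operator norm. The proof uses ten lemmas, a nine-term expansion for asynchronicity and two six-term Woodbury expansions, and it defers several steps to other papers.

We obtain these rates from two lemmas. The first treats each pre-averaged return as one stochastic integral. Asynchronicity then only shifts a weight by one index, and most noise terms fall to the Cauchy–Schwarz inequality. The second is deterministic: entrywise accuracy of the low-rank and residual estimates implies all three rates. Checking that accuracy takes a few lines for each estimator. The precision matrix bound is linear in the sparsity $m_d$. DLX state this for TSR, but their proof ends with $m_d^3$, which is also the factor they state for PCA.

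Theorems 1 and 4 of DLX are false as printed, because their assumptions allow long gaps between refresh times and allow heavy-tailed noise in too many assets. We exclude both in Assumption 6, whose noise part is necessary for the TSR and PCA rates. We also state three conditions that DLX use in their proofs: a lower bound on the residual eigenvalues, thresholds of the right size, and, for the inverse, a vanishing thresholding error. Section 3.4 compares the two sets of statements.

The simplest earlier route known to us is the generic analysis of the POET estimator of Fan, Liao and Mincheva (2013). Fan, Liu and Wang (2018) separate its probabilistic and deterministic parts, as we do, but need entrywise eigenvector bounds and a bounded residual spectrum. Fan, Wang and Zhong (2018) supply such bounds through an $\ell_\infty$ perturbation theorem. For high-frequency data, Fan and Kim (2018) and Shin, Kim and Fan (2021) analyze POET under eigengaps of order $d$. The term $m_d/d$ in our PCA rate already appears in that work. Habibnia and Kazemzadeh (2026) report entrywise bounds that allow tied eigenvalues when the residual spectrum is bounded, and study when an approximate low-rank part preserves the POET rates. Our proof needs neither gaps among the leading eigenvalues nor a bounded residual spectrum. Its only perturbation result is Weyl's inequality.

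Several ingredients are borrowed. Splitting a sum into residue classes is due to Hoeffding (1963), and non-overlapping pre-averaged returns also underlie the two high-frequency papers just cited. Koike (2023) uses our two martingale inequalities for realized covariances. The thresholding bound is that of Bickel and Levina (2008) and Rothman, Levina and Zhu (2009). That whitening damps the factor directions goes back to Fan, Fan and Lv (2008). Reading the rotation matrix off the eigenvalue equation follows Bai (2003); see also Bai and Ng (2020).

Section 2 gives the model and Section 3 the theorems. Section 4 examines the added conditions, and Section 5 concludes. Proofs are in the Appendix.

## 2. Model setup and assumptions

### 2.1. Notation

We write $\|A\|$, $\|A\|_F$, $\|A\|_1$ and $\|A\|_{\rm MAX}$ for the operator norm, the Frobenius norm, the largest absolute column sum and the largest absolute entry. The weighted norm is $\|A\|_\Sigma=d^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$, and $A^+$ is the Moore–Penrose inverse. For symmetric $A$, $\|A\|\le\|A\|_1\le d\|A\|_{\rm MAX}$.

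The horizon $t$ and the number of factors $r$ are fixed, while $d\ge2$ may grow with $n$. Positive constants $c,C$ do not depend on $n$ or $d$.

### 2.2. Factor dynamics

**Assumption 1.** Log-prices satisfy $Y=\beta X+Z$, where $\beta$ is a constant $d\times r$ matrix with $\|\beta\|_{\rm MAX}\le C$. The processes $X$ and $Z$ are continuous Itô semimartingales for a filtration $(\mathcal F_s)$. All entries of their drifts and spot covariance matrices are bounded by one locally bounded process $K$, which does not depend on $d$.

**Assumption 2.** $[X,Z]=0$.

Let $\Sigma$, $E$ and $\Gamma$ be the quadratic covariations of $Y$, $X$ and $Z$ on $[0,t]$, divided by $t$. Then
$$\Sigma=L+\Gamma,\qquad L=\beta E\beta^\top .$$

**Assumption 3.** The smallest eigenvalues of $E$, $\beta^\top\beta/d$ and $\Gamma$ are at least $c$.

DLX use the bound on $\Gamma$ without listing it. They also require distinct eigenvalues for $E$, which we do not need.

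### 2.3. Sparsity

Fix $q\in[0,1)$, and let $m_d$ be a nonrandom bound on $\max_i\sum_j|\Gamma_{ij}|^q$, with $0^0=0$. Then $m_d\ge c$ and $\|\Gamma\|_1\le\|\Gamma\|_{\rm MAX}^{1-q}m_d$.

A thresholding function $s_\lambda$ vanishes on $[-\lambda,\lambda]$ and satisfies $|s_\lambda(z)-z|\le\lambda$. Given $\widehat\Gamma$ and thresholds $\lambda_{ij}=\lambda_{ji}$, the matrix $\widehat\Gamma^S$ keeps the diagonal of $\widehat\Gamma$ and has off-diagonal entries $s_{\lambda_{ij}}(\widehat\Gamma_{ij})$.

### 2.4. Microstructure noise

The index $a$ runs over the observed series. These are the $d$ assets and, for TSR, the $r$ factors.

**Assumption 4.** The $J$th observation of series $a$ carries the additive noise $u_{a,J}+v_{a,J}$, where
$$u_{a,J}=\sum_{l\ge0}\rho_{a,l,J}\,\xi_{a,J-l},\qquad v_{a,J}=\sum_{0\le l<J}b_{a,l,J}\,\Delta_{a,J-l}^{-1/4}\,\widetilde B_{a,J-l}.$$
Here $\Delta_{a,J}$ is the $J$th duration of the series, and $\widetilde B_{a,J}$ is the increment over it of an $(\mathcal F_s)$-Brownian motion, which may be correlated with prices.

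The array $\xi$ is independent of $(\mathcal F_s)$. For each $a$, its entries are independent and centered, with $\mathbb E|\xi_{a,J}|^{2\varsigma}\le C$ for some $\varsigma>2$. The $\rho$'s are nonrandom, and each $b$ is known at the start of the increment it multiplies. Finally, $|\rho_{a,l,J}|,|b_{a,l,J}|\le\varrho_{a,l}$ for constants with $\sum_l\varrho_{a,l}\le C$.

This is our reading of DLX's Assumption 4. We take summability to refer to lags, as in their moving-average simulation, take $b$ to be predictable, and place the moment bound on the innovations.

### 2.5. Asynchronicity

Let $t_0<\dots<t_n\le t$ be the refresh times. Thus $t_j$ is the first time by which every series has been observed again after $t_{j-1}$. Put $t_j=0$ for $j<0$ and $t_j=t$ for $j>n$. Series $a$ is sampled at its last observation time $\tau_j^a\le t_j$, so
$$t_{j-1}<\tau_j^a\le t_j\qquad(1\le j\le n).\tag{1}$$

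**Assumption 5.** The observation times are independent of $(\mathcal F_s)$ and $\xi$ jointly. The durations of each series are independent, with $\mathbb E\Delta_{a,J}^{2\varsigma}\le C\bar n^{-2\varsigma}$ for a nonrandom $\bar n\to\infty$. Moreover, $c\bar n\le n\le C\bar n$ with probability approaching one.

### 2.6. Pre-averaging and an additional condition

Let $k\asymp n^{1/2+\delta}$ with $0<\delta<1/2$. Let $g$ be a Lipschitz function on $\mathbb R$ that vanishes outside $(0,1)$, with $\psi_2=\int g^2>0$. For a sequence $V_0,\dots,V_n$ and $0\le i\le n-k+1$, set
$$\bar V_i=\sum_{j=1}^{k-1}g(j/k)(V_{i+j}-V_{i+j-1})=\sum_{j=0}^{k-1}\gamma_jV_{i+j},\tag{2}$$
where $\gamma_j=g(j/k)-g((j+1)/k)=O(1/k)$. Define a semi-inner product and its seminorm by
$$\langle V,V'\rangle=\kappa\sum_i\bar V_i\bar V_i',\qquad |V|_n=\langle V,V\rangle^{1/2},\qquad \kappa=\frac{n}{(n-k+2)\psi_2kt}\asymp\frac1k .$$
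The basic rate, written $n_\delta^{-1/2}\sqrt{\log d}$ in DLX, is
$$\omega=(n^{-1/4+\delta/2}+n^{-2\delta})\sqrt{\log d}\asymp\big(\sqrt{k/n}+n/k^2\big)\sqrt{\log d}.$$

For every integer $i$, let $h_i$ be the length of the window $I_i=(t_{i-1},t_{i+k-1}]$. Each point of $(0,t]$ lies in exactly $k$ windows. Distinct windows with indices congruent modulo $k$ are disjoint. Put
$$h=\max_ih_i,\qquad \nu=k^{-1}\sum_ih_i^2,\qquad\text{so that}\quad ck/n\le\nu\le th .$$
Let $u^a$ and $v^a$ be the two noise sequences at the times $\tau_j^a$.

**Assumption 6.** (i) $\sqrt{\nu\log d}+h\log d=O_p(\omega)$. (ii) $\max_a|u^a|_n^2=O_p(\omega)$.

Section 4.1 derives both parts from primitive conditions.

## 3. Three estimators and their asymptotic properties

Let $\mathcal Y$ be the $d\times(n-k+2)$ matrix of pre-averaged observed returns, multiplied by $\sqrt\kappa$, and let $S=\mathcal Y\mathcal Y^\top$. Each estimator has the form $\widehat\Sigma=\widehat L+\widehat\Gamma^S$.

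For a sequence $\eta\to0$, the thresholds have *level $\eta$* if $\max\lambda_{ij}=O_p(\eta)$ and, with probability approaching one, $\min\lambda_{ij}\ge C_0\eta$. The constant $C_0$ must be sufficiently large, in the sense made precise in Section 4.3.

We say that $\widehat\Sigma$ *attains the rates at level $\eta$* if, with such thresholds,
$$\|\widehat\Sigma-\Sigma\|_{\rm MAX}=O_p(\eta),\qquad \|\widehat\Sigma-\Sigma\|_\Sigma=O_p\big(\sqrt d\,\eta^2+m_d\eta^{1-q}\big),\tag{3}$$
and, whenever $m_d\eta^{1-q}\to0$,
$$\|\widehat\Sigma^{-1}-\Sigma^{-1}\|=O_p(m_d\eta^{1-q}),\qquad \mathbb P\big(\lambda_{\min}(\widehat\Sigma)\ge\tfrac12\lambda_{\min}(\Gamma)\big)\to1.\tag{4}$$
The theorems are numbered as in DLX.

### 3.1. Time-series regression (TSR)

Let $\widehat\Pi$ be the Gram matrix, under $\langle\cdot,\cdot\rangle$, of the observed assets and factors. Its upper-left block is $S$, and its target is
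$$\Pi=\begin{pmatrix}\Sigma&\beta E\\E\beta^\top&E\end{pmatrix}.$$
TSR takes $\widehat\beta=\widehat\Pi_{12}\widehat\Pi_{22}^{-1}$, $\widehat L=\widehat\beta\,\widehat\Pi_{22}\widehat\beta^\top$ and $\widehat\Gamma=S-\widehat L$.

**Theorem 1.** *If Assumptions 1–6 hold and $\omega\to0$, then $\widehat\Sigma_{\rm TSR}$ attains the rates at level $\omega$, and $\|\widehat\beta-\beta\|_{\rm MAX}=O_p(\omega)$.*

### 3.2. Cross-sectional regression (CSR)

When $\beta$ is known, the factors are estimated by $\check{\mathcal X}=\beta^+\mathcal Y$. With $P=\beta\beta^+$ and $Q=I-P$, CSR takes $\widehat L=PSP$ and $\widehat\Gamma=QSQ$. For synchronous noise-free data, $\widehat\Sigma^*_{\rm CSR}$ denotes the same estimator with $\mathcal Y$ replaced by the raw returns divided by $\sqrt t$.

**Theorem 2.** *Let the data be synchronous and noise-free, and let Assumptions 1–3 and 5 hold. Suppose that the longest duration is $O_p(1/n)$, or that $\log d=O(n^{1-1/\varsigma})$. Then $\widehat\Sigma^*_{\rm CSR}$ attains the rates at every level $\eta\to0$ with $\eta\ge\sqrt{(\log d)/n}+m_d/d$.*

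**Theorem 3.** *Under Assumptions 1–6, $\widehat\Sigma_{\rm CSR}$ attains the rates at every level $\eta\to0$ with $\eta\ge\omega+m_d/d$.*

Define $\mathcal X$ like $\mathcal Y$, but from the true factors at the refresh times. Define $\mathcal U$ in the same way from the asset noise $u$.

**Proposition 1.** *Under Assumptions 1–5,*
$$\|\check{\mathcal X}-\mathcal X-\beta^+\mathcal U\|=O_p\big(\sqrt{m_d/d}+\sqrt\nu\big).$$
*In the setting of Theorem 2, this holds for raw returns, with $\mathcal U=0$ and $1/n$ in place of $\nu$.*

### 3.3. Principal component analysis (PCA)

For a penalty $f$ and a bound $r_{\max}>r$, set
$$\widehat r=\arg\min_{1\le j\le r_{\max}}\{\lambda_j(S)/d+jf\}-1.$$
Let $\Lambda$ be the diagonal matrix of the $\widehat r$ largest eigenvalues of $S$. Let $F$ hold corresponding eigenvectors, with $F^\top F=dI$. PCA takes $\widehat L=F\Lambda F^\top/d$, $\widehat\Gamma=S-\widehat L$ and the factor estimate $G=F^\top\mathcal Y/d$.

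**Theorem 4.** *Let Assumptions 1–6 hold, and put $\eta_0=\omega+m_d/d$. Suppose that $f\to0$ and $f/\eta_0\to\infty$. Then $\mathbb P(\widehat r=r)\to1$, and $\widehat\Sigma_{\rm PCA}$ attains the rates at every level $\eta\to0$ with $\eta\ge\eta_0$. Moreover, there is an $r\times r$ matrix $H$, invertible with probability approaching one, such that*
$$\|F-\beta H\|_{\rm MAX}+\|H^\top(\beta^\top\beta/d)H-I\|+\|G-H^{-1}\check{\mathcal X}\|=O_p(\eta_0).$$

### 3.4. A comparison with the published statements

*Covariance and precision matrices.* Theorem 1 gives DLX's rates as they stand.

For Theorems 2 and 3, take $\eta$ with $\sqrt{m_d/d}$ in place of $m_d/d$. The weighted bound in their Theorem 3 then follows from $\sqrt d\,\eta^2\le2\sqrt d\,\omega^2+2m_d/\sqrt d$ and $m_d/\sqrt d\le Cm_d\eta$.

For Theorem 4, take $\eta=\omega+m_d/\sqrt d$. This gives their rates, with $m_d$ replacing $m_d^3$ for the inverse. Their printed side condition for the inverse only repeats $\omega\to0$. We require $m_d\eta^{1-q}\to0$, on which the Weyl step in their Lemma 10 relies, and which holds whenever their bound tends to zero.

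*Loadings.* DLX print the bound on $\widehat\beta-\beta$ in the operator norm, although their proof is row by row. The operator norm version is false. Take independent standard Brownian $X$ and $Z$, with $r=1$, a regular grid and no noise. Given $X$, the entries of $\widehat\beta-\beta$ are i.i.d. centered Gaussian, with variance at least of order $1/n$ by the Gauss–Markov theorem. The norm is therefore at least of order $\sqrt{d/n}$.

Their claim $\|HH^\top-I\|=o_p(1)$ follows from Theorem 4 under the normalization $\beta^\top\beta/d\to I$. This costs nothing when both $\beta$ and $X$ are latent.

*Factors.* Proposition 1 and Theorem 4 give DLX's factor rates, for the normalized matrices, whenever $\sqrt\nu+\|\beta^+\mathcal U\|$ is within the claimed order. This proviso cannot simply be dropped. If $\beta=(1,\dots,1)^\top$ and all assets share one Gaussian white noise on a regular grid, then $\|\beta^+\mathcal U\|$ has order $n^{-\delta}$. For $\Gamma=I$, $d=n$ and $\delta<1/6$, this exceeds the factor rates in their Theorems 3 and 4.

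## 4. Practical considerations

### 4.1. Checking Assumption 6

**Proposition 2.** *Let Assumptions 1–5 hold, and let $\omega\to0$.*

*(a) Assumption 6(i) holds if $\max_j(t_j-t_{j-1})=O_p(1/n)$. It also holds if the refresh durations, continued beyond $t$, are independent with second moments $O(\bar n^{-2})$.*

*(b) Assumption 6(ii) holds if the $\xi_{a,J}$ are uniformly sub-Gaussian, or if $d=O((n/\log^3n)^{\varsigma-1})$.*

*(c) Under Assumption 6(i), the bound $\max_{a\le d}|S_{aa}-\Sigma_{aa}|=O_p(\omega)$ implies Assumption 6(ii) for the assets.*

DLX's proof treats the refresh times as equally spaced, which is covered by (a). The TSR and PCA estimators have the same diagonal as $S$. By (c), neither can have entrywise error $O_p(\omega)$ unless the noise condition holds.

### 4.2. Why Assumptions 1–5 are not enough

In both examples, $X$ and $Z$ are independent standard Brownian motions, $\beta=(1,\dots,1)^\top$ and $v=0$.

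*Refresh times.* There is no noise, and all series trade every $t/\bar n$, except asset 1 after time $t/2$. Its later durations are i.i.d., equal to $t$ with probability $\bar n^{-2\varsigma}$ and to $t\bar n^{-2\varsigma-2}$ otherwise. It trades for a further time $O_p(\bar n^{-2})$ and then falls silent.

Assumption 5 holds with $n\sim\bar n/2$. But the refresh times stop near $t/2$, so $S_{22}\to\Sigma_{22}/2$ in probability. TSR and PCA are thus inconsistent for any $d\ge2$.

*Noise.* On a regular grid, let the $u_{a,j}$ be i.i.d. and symmetric, with $\mathbb P(|u_{a,j}|>x)=x^{-\alpha}$ for $x\ge1$ and some $\alpha>2\varsigma$. The largest $|u_{a,j}|$ with $k\le j\le n-k$ has order $(dn)^{1/\alpha}$. By (2), a unit spike at such a $j$ has seminorm of order $1/k$. By the triangle inequality, at least one of the two signs of $u_{a,j}$ gives $|u^a|_n\ge c|u_{a,j}|/k$.

Hence $\max_a|u^a|_n^2\ge c(dn)^{2/\alpha}/k^2$ with probability bounded away from zero. For $d\asymp n^\chi$ with $\chi$ large, Proposition 2(c) shows that the entrywise rate fails. If $\delta\le1/10$, then $k^2\omega\asymp n\sqrt{\log d}$, so any $\chi>\varsigma-1$ suffices once $\alpha$ is close to $2\varsigma$. The exponent in Proposition 2(b) is therefore sharp in this range, which includes DLX's choice $\delta=1/10$.

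### 4.3. Choice of the thresholds

Volatility is only locally bounded, so "sufficiently large" has the following meaning. For each $\epsilon>0$, any large enough $C_0$ makes the inequalities in (3) and (4) hold, with finite constants, with probability at least $1-\epsilon$ for large $n$.

A single $C_0$ serves for every $\epsilon$ if $K$ is bounded, $d\to\infty$, and Assumption 6 holds with fixed constants with probability approaching one. This follows from (F3) in the Appendix. For bounded $d$, all norms are equivalent and the thresholds need no lower bound.

The correlation thresholds $\lambda_{ij}=C'\eta(\widehat\Gamma_{ii}\widehat\Gamma_{jj})^{1/2}$ used by DLX have level $\eta$ for large $C'$, because the proofs give $\|\widehat\Gamma-\Gamma\|_{\rm MAX}=O_p(\eta)$.

## 5. Conclusion

Once the refresh times and the noise are controlled, one entrywise bound carries all the probability needed for the covariance and precision rates. The three estimators differ only in how they produce an entrywise accurate matrix of rank $r$.

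## Appendix. Mathematical proofs

We use three standard facts, for $p\ge2$. The first two are moment forms of the exponential inequality for continuous martingales and of Bernstein's inequality; see Koike (2023, Lemmas 5.1 and 5.2). The third is Markov's inequality with a union bound.

**(F1)** If $N$ is a continuous martingale started at zero and $[N]_t\le b^2$ for a constant $b$, then $\|N_t\|_{L^p}\le Cb\sqrt p$. This also holds conditionally on the initial $\sigma$-field.

**(F2)** Suppose martingale differences satisfy $\mathbb E(|\zeta_i|^\ell\mid\text{past})\le\ell!\,\sigma_i^2b^{\ell-2}$ for all integers $\ell\ge2$, with constants $\sigma_i$ and $b$. Then
$$\Big\|\sum_i\zeta_i\Big\|_{L^p}\le C\Big(\big(p\textstyle\sum_i\sigma_i^2\big)^{1/2}+pb\Big).$$

**(F3)** Suppose at most $(d+r)^2$ variables each have $L^p$ norm at most $x$, and $p\ge c\log d$. Then their largest absolute value exceeds $Cxy$ with probability at most $y^{-p}$.

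### A.1. Proof of Theorem 1

**Lemma 1.** *Under Assumptions 1, 2 and 4–6, if $\omega\to0$, then $\|\widehat\Pi-\Pi\|_{\rm MAX}=O_p(\omega)$. If only the assets are observed, $\|S-\Sigma\|_{\rm MAX}=O_p(\omega)$.*

*Proof.* By stopping, we may assume $K\le C$. Condition on the observation times and on $\xi$, which preserves all $(\mathcal F_s)$-martingales. Let $p=\max(2,\log d)$.

Up to a constant, the sampled series $a$ is $M^a+A^a+u^a+v^a$, where $M^a$ is the martingale part and $A^a$ is the drift part. Write $d[M^a,M^b]_s=\pi_{ab,s}\,ds$, so that $\Pi_{ab}=t^{-1}\int_0^t\pi_{ab,s}\,ds$.

*Step 1: the martingale part.* We have $\bar M_i^a=\int w_i^a\,dM^a$, where
$$w_i^a(s)=\sum_{j=1}^ng\Big(\frac{j-i}k\Big)\mathbf 1\{\tau_{j-1}^a<s\le\tau_j^a\}.$$
This weight is bounded and vanishes outside $I_i$. Put $\zeta_i=\bar M_i^a\bar M_i^b-\int w_i^aw_i^b\pi_{ab}\,ds$ and $W=\kappa\sum_iw_i^aw_i^b$. Then
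$$\langle M^a,M^b\rangle=\int_0^tW(s)\pi_{ab,s}\,ds+\kappa\sum_i\zeta_i .$$

Let $s\in(t_{j-1},t_j]$ with $k\le j\le n-k+1$. By (1), $w_i^a(s)$ equals $g((j-i)/k)$ or $g((j+1-i)/k)$. Since $g$ is Lipschitz,
$$W(s)=\kappa\{k\psi_2+O(1)\}=t^{-1}+O(1/k+k/n).$$
All other $s$ lie in $I_0\cup I_{n-k+2}$, where $|W|\le C$. The integral therefore equals $\Pi_{ab}+O(1/k+k/n+h)$.

Within a residue class modulo $k$ the windows are disjoint, so the $\zeta_i$ are martingale differences. By (F1) and Cauchy–Schwarz, their conditional $L^\ell$ norms are at most $C\ell h_i$. Thus (F2) applies with $\sigma_i=Ch_i$ and $b=Ch$. Adding the $k$ classes, and using $\kappa\le C/k$ and concavity of the square root, gives
$$\Big\|\kappa\sum_i\zeta_i\Big\|_{L^p}\le C(\sqrt{p\nu}+ph).$$
By (F3) and Assumption 6(i), $\max_{a,b}|\langle M^a,M^b\rangle-\Pi_{ab}|=O_p(\omega)$.

*Step 2: the exogenous noise.* Let $x=\max_b|u^b|_n$. We have $\langle M^a,u^b\rangle=\int\phi\,dM^a$, where $\phi=\kappa\sum_i\bar u_i^bw_i^a$ is nonrandom under the conditioning. At most $k$ of its terms are nonzero at any time, so
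$$\int\phi^2\,ds\le C\kappa^2k\sum_i(\bar u_i^b)^2h_i\le Chx^2.$$
By (F1), (F3) and Assumption 6(i), $\max_{a,b}|\langle M^a,u^b\rangle|=O_p(\sqrt\omega)\,x$. Also, $|\langle u^a,u^b\rangle|\le x^2$.

*Step 3: the drift and the endogenous noise.* Since $|\bar A_i^a|\le Ch_i$, we have $|A^a|_n\le C\sqrt\nu$.

Split $v^a=\sum_l\varrho_{a,l}z^l$ by lag, and fix $z=z^l$. Each nonzero $z_j$ is a Brownian increment over an interval of some length $\Delta_j$, times a predictable factor bounded by $\Delta_j^{-1/4}$. These intervals are disjoint, so $\sum_j\Delta_j^{1/2}\le\sqrt{(n+1)t}$. By (2), $\bar z_i$ is a stochastic integral with quadratic variation at most $Ck^{-2}\sum_{j=i}^{i+k-1}\Delta_j^{1/2}$. Minkowski's inequality and (F1) give
$$\big\||z|_n\big\|_{L^p}^2\le\kappa\sum_i\|\bar z_i\|_{L^p}^2\le Cp\sqrt n/k^2\le Cpk/n.\tag{5}$$
Summing over lags and applying (F3) yields $\max_a|A^a+v^a|_n=O_p(\omega)$.

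Finally, $x^2=O_p(\omega)$ by Assumption 6(ii). Steps 1 and 2 then give $\langle M^a+u^a,M^b+u^b\rangle=\Pi_{ab}+O_p(\omega)$, uniformly in $a$ and $b$. In particular, $\max_a|M^a+u^a|_n=O_p(1)$. By Cauchy–Schwarz and Step 3, adding $A+v$ changes the Gram matrix by $O_p(\omega)$ in the entrywise norm. ∎

Fix $\epsilon>0$. From here to the end of Section A.3, we work on an event of probability at least $1-\epsilon$ on which $K\le C$, the error in Lemma 1 is at most $C\omega$, and the thresholds lie between $C_0\eta$ and a fixed multiple of $\eta$. On this event $\|\Gamma\|_1\le Cm_d$, and Assumption 3 gives $\lambda_r(L)\ge cd$. The matrix arguments below are deterministic and hold for large $n$.

**Lemma 2.** *Let $\widehat L$ be positive semidefinite of rank at most $r$, and let $\widehat\Gamma$ be symmetric. Suppose that $\eta\to0$ and*
$$\|\widehat L-L\|_{\rm MAX}\le C\eta,\qquad 2\|\widehat\Gamma-\Gamma\|_{\rm MAX}\le\lambda_{ij}\le C\eta .$$
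*Then $\widehat\Sigma=\widehat L+\widehat\Gamma^S$ satisfies the bounds in (3), and also those in (4) if $m_d\eta^{1-q}\to0$.*

*Proof.* Put $N=\widehat\Gamma^S-\Gamma$, and let $i\ne j$. If $|\Gamma_{ij}|\le\lambda_{ij}/2$, the entry is set to zero, so $|N_{ij}|=|\Gamma_{ij}|$. In every case $|N_{ij}|\le3\lambda_{ij}/2$. Hence
$$|N_{ij}|\le3\min(\lambda_{ij},|\Gamma_{ij}|)\le C\eta^{1-q}|\Gamma_{ij}|^q.$$
The diagonal of $N$ is $O(\eta)$, so
$$\|N\|_{\rm MAX}\le C\eta,\qquad\|N\|\le\|N\|_1\le Cm_d\eta^{1-q}.\tag{6}$$
The entrywise rate follows.

Put $D=\widehat L-L$, so that $\|D\|\le Cd\eta$. By Weyl's inequality, $\lambda_r(\widehat L)\ge cd$. Therefore $\|L^+\|$ and $\|\widehat L^+\|$ are at most $C/d$.

Let $P=LL^+$ and $\widehat P=\widehat L\widehat L^+$ be the projections onto the two ranges, and let $Q$ and $\widehat Q$ be their complements. Since $LQ=0$, $\widehat Q\widehat L=0$ and $\widehat L=\widehat L\widehat L^+\widehat L$, we have $QDQ=QD\widehat L^+DQ$ and $\widehat QDQ=0$. This gives two identities:
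$$D=PD+QDP+QD\widehat L^+DQ,\qquad D=\widehat PD+\widehat QDP.\tag{7}$$

*The weighted norm.* From $\Sigma\succeq cI$ and $\Sigma\succeq cdP$, we get $\|\Sigma^{-1/2}\|\le C$ and $\|\Sigma^{-1/2}P\|\le C/\sqrt d$. The first identity in (7) then gives
$$\|\Sigma^{-1/2}D\Sigma^{-1/2}\|\le C(\sqrt d\,\eta+d\eta^2).$$
As $D$ has rank at most $2r$, it follows that $\|D\|_\Sigma\le C(\eta+\sqrt d\,\eta^2)$. Adding $\|N\|_\Sigma\le C\|N\|$, and using $\eta\le Cm_d\eta^{1-q}$, proves (3).

*The inverse.* Suppose $m_d\eta^{1-q}\to0$. By (6),
$$\lambda_{\min}(\widehat\Sigma)\ge\lambda_{\min}(\Gamma)-\|N\|\ge\tfrac12\lambda_{\min}(\Gamma).$$
Both inverses are therefore bounded. Hence the matrices
$$\Sigma^{-1}P=(I-\Sigma^{-1}\Gamma)L^+,\qquad\widehat\Sigma^{-1}\widehat P=(I-\widehat\Sigma^{-1}\widehat\Gamma^S)\widehat L^+$$
have norm at most $Cm_d/d$. By the second identity in (7),
$$\|\Sigma^{-1}-\widehat\Sigma^{-1}\|=\|\widehat\Sigma^{-1}(\widehat PD+\widehat QDP+N)\Sigma^{-1}\|\le C\Big(\frac{m_d}d\|D\|+\|N\|\Big)\le Cm_d\eta^{1-q}.\qquad∎$$

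*Proof of Theorem 1.* Let $\beta_a^\top$ be row $a$ of $\beta$. By Lemma 1, row $a$ of $\widehat\beta$ is
$$(\beta_a^\top E+O(\omega))(E+O(\omega))^{-1}=\beta_a^\top+O(\omega),$$
uniformly in $a$. Since $r$ is fixed, $\|\widehat L-L\|_{\rm MAX}\le C\omega$. The same bound holds for $\widehat\Gamma-\Gamma=(S-\Sigma)-(\widehat L-L)$. These constants do not involve the thresholds, so Lemma 2 applies once $C_0$ is large. ∎

### A.2. Proofs of Theorems 2 and 3

We begin with Theorem 3. Put $\eta_0=\omega+m_d/d$ and $R=S-L=\Gamma+(S-\Sigma)$. By Lemma 1,
$$\|R\|\le\|R\|_1\le Cd\eta_0.\tag{8}$$
The entries of $P=\beta(\beta^\top\beta)^{-1}\beta^\top$ are $O(1/d)$. By (8), the entries of $PR$, $RP$ and $PRP$ are $O(\eta_0)$. Lemma 2 now applies, because
$$\widehat L-L=PRP,\qquad\widehat\Gamma-\Gamma=(S-\Sigma)-PR-RP+PRP.$$

For Theorem 2, only the bound on $S-\Sigma$ changes. Repeat the proof of Lemma 1 without noise, with $k=1$, $\kappa=1/t$ and $w_i^a=\mathbf 1_{I_i}$ for $1\le i\le n$. Now $W=1/t$ exactly on $(t_0,t_n]$, so
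$$\|S-\Sigma\|_{\rm MAX}=O_p\big(\sqrt{\nu\log d}+h\log d\big).$$
Summing the second and $2\varsigma$th moments of the durations gives $\nu=O_p(1/n)$ and $h=O_p(n^{-1+1/(2\varsigma)})$. Under either hypothesis of the theorem, the error is $O_p(\sqrt{(\log d)/n})$. The preceding paragraph applies with this rate in place of $\omega$. ∎

### A.3. Proof of Theorem 4

By (8) and Weyl's inequality, $\lambda_j(S)\asymp d$ for $j\le r$, and $0\le\lambda_j(S)\le\|R\|\le Cd\eta_0$ for $j>r$. The criterion defining $\widehat r$ is thus at least $c$ for $j\le r$. It is at most $C\eta_0+(r+1)f$ for $j=r+1$, and at least $(r+2)f$ for larger $j$. Hence $\widehat r=r$, and
$$\|\widehat L-L\|\le\lambda_{r+1}(S)+\|R\|\le Cd\eta_0.\tag{9}$$

Because $S$ is positive semidefinite, $\lambda_j(S)F_{aj}^2/d\le S_{aa}\le C$. Thus $\|F\|_{\rm MAX}\le C$. Put $H=E\beta^\top F\Lambda^{-1}$. The equation $SF=F\Lambda$ reads $F-\beta H=RF\Lambda^{-1}$, so (8) gives
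$$\|F-\beta H\|_{\rm MAX}\le C\eta_0.\tag{10}$$

Let $\widetilde E=H\Lambda H^\top/d$. By (10), $\|\widehat L-\beta\widetilde E\beta^\top\|_{\rm MAX}\le C\eta_0$. Together with (9) and Assumption 3, this yields
$$cd\,\|\widetilde E-E\|\le\|\beta(\widetilde E-E)\beta^\top\|\le Cd\eta_0.$$
Since $\beta$ has bounded entries, $\|\widehat L-L\|_{\rm MAX}\le C\eta_0$. As for TSR, the same bound holds for $\widehat\Gamma-\Gamma$, and Lemma 2 gives the rates.

Finally, (10) and $F^\top F=dI$ imply $(\beta H)^\top\beta H=d(I+O(\eta_0))$. Thus $H$ is invertible, and in operator norm
$$H^{-1}\beta^+=\{(\beta H)^\top\beta H\}^{-1}(\beta H)^\top=F^\top/d+O(\eta_0/\sqrt d).$$
Multiplying by $\mathcal Y$, whose norm is $\lambda_1(S)^{1/2}\le C\sqrt d$, gives the bound on $G$. ∎

### A.4. Proof of Proposition 1

Localize and condition as in Lemma 1. Write $\mathcal Y=\beta\mathcal X+\mathcal U+\mathcal Z+\mathcal R$, where $\mathcal Z$ is built from the martingale part of $Z$ at the refresh times.

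The process $\beta^+Z$ has total quadratic variation $t\operatorname{tr}(\beta^+\Gamma\beta^{+\top})=O_p(m_d/d)$. Stopping and the Itô isometry give $\|\beta^+\mathcal Z\|^2=O_p(m_d/d)$.

Row $a$ of $\mathcal R$ consists of drift terms, the contribution of $v^a$, and the entries $\sqrt\kappa\int(w_i^a-w_i)\,dM^a$. Here $w_i$ is the weight built from the refresh times themselves. By (1), $|w_i^a-w_i|\le(C/k)\mathbf 1_{I_i}$. By Step 3, (5) and the Itô isometry, the three parts have expected squared lengths at most $C\nu$, $Ck/n$ and $C/k^2$. Each of these is $O(\nu)$. Since $\|\beta^+\|_{\rm MAX}\le C/d$, we obtain $\|\beta^+\mathcal R\|=O_p(\sqrt\nu)$.

In the setting of Theorem 2, $\mathcal R$ contains only the drift, and $\nu=O_p(1/n)$. ∎

### A.5. Proof of Proposition 2

(a) Because $\nu\le th$ and $\omega\to0$, it suffices to show $h=O_p(k/n)$. This is immediate in the first case.

In the second case, cut the first $C\bar n$ refresh durations into blocks of $\bar k=\lceil\bar n^{1/2+\delta}\rceil$. Each block sum has mean $O(\bar k/\bar n)$ and variance $O(\bar k/\bar n^2)$. By Chebyshev's inequality, the probability that some block exceeds its mean by $\bar k/\bar n$ is $O(\bar n/\bar k^2)\to0$. With probability approaching one, each window meets a bounded number of blocks.

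(b) Condition on the times and split $u^a$ by lag, as in Step 3. By Minkowski's inequality, it suffices to bound moments of $|z|_n$ for one independent centered sequence $z$ obeying the moment bounds of $\xi$. By (2), the $\bar z_i$ in a residue class are independent, and
$$\mathbb E|z|_n^2\le C(n/k^2)\max_j\mathbb Ez_j^2.\tag{11}$$

In the sub-Gaussian case, $\|\bar z_i^2\|_{L^\ell}\le C\ell/k$. Take $p=\max(2,\log d)$, which is $O(n/k)$. Applying (F2) to each class gives
$$\big\||z|_n^2\big\|_{L^p}\le C\big(n/k+\sqrt{pn/k}+p\big)/k\le Cn/k^2.$$
The claim follows from (F3).

In the other case, put $T=d^{1/(2\varsigma-2)}$. Write $z=z'+z''$, where $z_j'$ is the centered version of $z_j\mathbf 1\{|z_j|\le T\}$. Then $\mathbb E(z_j'')^2\le CT^{2-2\varsigma}=C/d$. By (11), the squared seminorms of these remainders total $O_p(n/k^2)$ over all series.

For $z'$, take $p=\lceil\log n\rceil$. By (F2), $\|(\bar z_i')^2\|_{L^p}\le C(pk+p^2T^2)/k^2$. For independent $V_i\ge0$, Rosenthal's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 15) states that
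$$\Big\|\sum V_i\Big\|_{L^p}\le C\Big(\sum\mathbb EV_i+p\,\|\max_iV_i\|_{L^p}\Big).$$
Applying it to each class, and using $n^{1/p}\le e$, gives
$$\big\||z'|_n^2\big\|_{L^p}\le C(n+p^2k+p^3T^2)/k^2\le Cn/k^2,$$
since $T^2=O(n/\log^3n)$. Again (F3) finishes the proof.

(c) Steps 1–3 of Lemma 1 do not use Assumption 6(ii). Apply them to the assets alone. The hypothesis and Step 3 give $|M^a+u^a|_n^2=\Sigma_{aa}+O_p(\omega)$, uniformly in $a$. Expanding the square and using Steps 1 and 2, we find that $x=\max_{a\le d}|u^a|_n$ satisfies $x^2\le O_p(\omega)+O_p(\sqrt\omega)\,x$. Hence $x^2=O_p(\omega)$. ∎

## References

Bai, J., 2003. Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J., Ng, S., 2020. Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Bickel, P.J., Levina, E., 2008. Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

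Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

Dai, C., Lu, K., Xiu, D., 2019. Knowing factors or factor loadings, or neither? Evaluating estimators of large covariance matrices with noisy and asynchronous data. *J. Econometrics* 208, 43–79.

Fan, J., Fan, Y., Lv, J., 2008. High dimensional covariance matrix estimation using a factor model. *J. Econometrics* 147, 186–197.

Fan, J., Kim, D., 2018. Robust high-dimensional volatility matrix estimation for high-frequency factor model. *J. Amer. Statist. Assoc.* 113, 1268–1283.

Fan, J., Liao, Y., Mincheva, M., 2013. Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. B* 75, 603–680.

Fan, J., Liu, H., Wang, W., 2018. Large covariance estimation through elliptical factor models. *Ann. Statist.* 46, 1383–1414.

Fan, J., Wang, W., Zhong, Y., 2018. An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. *J. Mach. Learn. Res.* 18; arXiv:1603.03516.

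Habibnia, A., Kazemzadeh, H., 2026. Quantum algorithms for high-dimensional covariance matrix estimation: statistical accuracy and computational cost. arXiv:2612.14825.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Koike, Y., 2023. Spectral norm bounds for high-dimensional realized covariance matrices and application to weak factor models. arXiv:2310.06073.

Rothman, A.J., Levina, E., Zhu, J., 2009. Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* 104, 177–186.

Shin, M., Kim, D., Fan, J., 2021. Adaptive robust large volatility matrix estimation based on high-frequency financial data. arXiv:2102.12752.
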